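\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Uc}{U_{\mathrm{cert}}}
\newcommand{\wc}{w_{\mathrm{cut}}}
\newcommand{\one}{\mathbf{1}}

\title{Lyapunov Functions Family Beyond the Angle Polytope for Lossless Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lyapunov Functions Family of Vu and Turitsyn certifies transient stability only inside a polytope that limits the angle across every line, however weak. This paper removes that restriction for damped lossless swing equations whose equilibrium line angles are at most a fixed $\gamma<\pi/2$. We construct a larger family, again described by linear matrix inequalities, that contains the original one and comes with a guarantee on its conservativeness. For every connected network of $n$ machines, one semidefinite program certifies an energy level that is at least $\Omega(1/\log n)$ times a robust critical energy. The latter is the lowest closest-UEP energy obtainable by strengthening lines by factors up to $O(\log^2 n)$ at the same equilibrium angles. Some such allowance is necessary: we prove that the closest-UEP energy itself is NP-hard to approximate within $n^{1-\varepsilon}$. On explicit networks the certified level exceeds that of every certificate confined to the polytope by a factor of order $n$. The guarantee is asymptotic, and its constants are large.
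\end{abstract}

\section{Introduction}

Direct methods decide whether a power system recovers from a fault without simulating the post-fault dynamics. They compare the value of a Lyapunov function at the fault-cleared state with a threshold. For the energy function, the best threshold that does not depend on the fault is the energy of the closest unstable equilibrium point (UEP) \cite{ChiangThorp}. Finding this point is a nonconvex problem. The controlling-UEP method \cite{BCU} gives better thresholds for individual faults, but needs the fault-on trajectory.

Vu and Turitsyn \cite{VT} replaced the energy by a convex cone of functions, the Lyapunov Functions Family (LFF). Their main theorem states that every solution of a linear matrix inequality (LMI) decreases in the polytope $\mathcal P=\{|\delta_{kj}+\delta^*_{kj}|<\pi\}$ and certifies an invariant subset of it. The later versions \cite{VTgeo,VTcct,VTrob} work in $\mathcal P$ or in the smaller polytope $|\delta_{kj}|\le\pi/2$. So do the convex energy certificates of Backhaus et al.\ \cite{Backhaus} and, most recently, Chertkov \cite{Chertkov}. Sum-of-squares methods \cite{Anghel,Oustry} need no such polytope, but we know of no bound on their conservativeness at polynomial cost.

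The polytope has a serious drawback. A line of negligible strength restricts it as much as a major line does, and Kron reduction creates many such lines. One of them can make the certified energy level about $n$ times smaller than the closest-UEP level, where $n$ is the number of machines.

This paper makes three contributions, all for the lossless model of \cite{VT} with equilibrium line angles bounded by a fixed $\gamma<\pi/2$. First, we enlarge the family so that line angles may leave the polytope (Theorem~\ref{thm.family}). The theorem of \cite{VT} is a special case. Second, we bound the conservativeness of the enlarged family on every network (Theorem~\ref{thm.main}). One semidefinite program (SDP) certifies a level $\Uc$, and strengthening lines by factors up to $O(\log^2n)$ can always bring the closest-UEP level down to $O(\log n)\,\Uc$. To our knowledge this is the first polynomial-time transient stability certificate with a polylogarithmic guarantee of this kind. Third, we show that the change of line strengths cannot be dropped from such a guarantee unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm.hard}). The UEP problem is called NP-hard in \cite{VT} without a proof. The closest proved result that we know is Taylor's \cite{Taylor}, on the existence of additional stable equilibria.

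Several tools come from other fields. Quadratic constraints valid on an ellipsoid were developed for quadratic systems in \cite{Kalur,Liao}. The SDP that defines $\Uc$ is a form of the dual of the sparse principal component relaxation \cite{DSPCA}. A logarithmic guarantee for a related problem on vertex sets appears in \cite{RST}. Our analysis uses the heat kernel and entropy method of Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}, who sharpened the theorem of Schild, Rao and Srivastava \cite{SRS} on localization of electrical flows. The new steps are a variational construction of equilibria and its conversion into an SDP solution.

Section~\ref{sec.model} introduces the model and the critical energy. Section~\ref{sec.family} constructs the family and its thresholds. Section~\ref{sec.screen} treats contingency screening and its computational limits. Section~\ref{sec.examples} works out three test systems, and Sections~\ref{sec.discussion} and \ref{sec.forward} discuss limitations and open questions. The proofs are in the Appendix.

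\section{Transient Stability of Lossless Power Systems}\label{sec.model}

We consider $n\ge2$ machines governed by
\begin{align}\label{eq.swing}
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_jw_{kj}\sin(\delta_k-\delta_j)=P_k .
\end{align}
The following assumptions hold throughout. The inertias $m_k$ and dampings $d_k$ are positive. The weights $w_{kj}=B_{kj}V_kV_j$ are positive on the line set $\mathcal E$ of a connected graph and zero elsewhere. There is an equilibrium $\delta^*$ with $|\delta_e^*|\le\gamma<\pi/2$ on every line $e=\{k,j\}$, where $\delta^*_e=\delta_k^*-\delta_j^*$. Angles are real numbers, not reduced modulo $2\pi$, and logarithms are natural. We put
\begin{align*}
c=\cos\gamma,\qquad b=2\cos\gamma-(\pi-2\gamma)\sin\gamma\in(0,2].
\end{align*}

Let $\theta=\delta-\delta^*$, $\omega=\dot\delta$ and $x=(\theta,\omega)$. Let $E$ be the oriented incidence matrix, so that $y=E\theta$ lists the deviations of the line angles. With $F_e(s)=\sin(\delta_e^*+s)-\sin\delta_e^*$, the system is $\dot x=Ax-BF(y)$, where
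\begin{align*}
A=\begin{bmatrix}0&I\\0&-M^{-1}D\end{bmatrix},\qquad
B=\begin{bmatrix}0\\M^{-1}E^TW\end{bmatrix}
\end{align*}
and $M,D,W$ are the diagonal matrices of inertias, dampings and weights. The region of attraction consists of the states from which $y\to0$ and $\omega\to0$. Since $\sum_k(d_k\theta_k+m_k\omega_k)$ is conserved, the angles then converge to a uniform shift of $\delta^*$.

The energy function is $V_0(x)=\frac12\omega^TM\omega+U(\theta)$, with
\begin{align*}
U(\theta)=\sum_ew_eu_e(y_e),\qquad u_e(s)=\int_0^sF_e .
\end{align*}
Let $\mathcal N(h)$ be the connected component of $\{V_0<h\}$ that contains $0$. The \emph{critical energy} is
\begin{align}
U^*=\inf_{\text{paths}}\ \max_{\theta\in\text{path}}U(\theta),
\end{align}
over continuous paths from $0$ to a critical point of $U$ with $y\ne0$. This is the level sought by the closest-UEP method. For $h>U^*$ the set $\mathcal N(h)$ contains another equilibrium, so no method can certify it. The \emph{robust critical energy} is
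\begin{align}
U^*_\kappa=\inf\{U^*(w'):\ w_e\le w'_e\le\kappa w_e\ \text{for all }e\}\le U^* ,
\end{align}
where $\kappa\ge1$ and the injections are adjusted so that $\delta^*$ remains an equilibrium.

We measure angle deviations with the help of
\begin{align*}
q(\theta)=y^TWy,\qquad T=E(E^TWE)^{+}E^T .
\end{align*}
The matrix $W^{1/2}TW^{1/2}$ is the orthogonal projector onto the range of $W^{1/2}E$. Hence, for every vector $r$,
\begin{align}\label{eq.cs}
(y^TWr)^2\le q(\theta)\,r^TWTWr,\qquad y_e^2\le T_{ee}\,q(\theta),
\end{align}
and the second bound is attained with $y_e\neq0$. The entry $T_{ee}$ is the effective resistance across $e$, and we write $R_{\max}=\max_eT_{ee}$.

The construction rests on two observations about the nonlinearity. The first, as in \cite{VT}, concerns single lines: $|F_e(s)|<|s|$ for $s\neq0$. In particular $U\le q/2$. The second concerns all lines together. The remainders $r_e=y_e\cos\delta_e^*-F_e(y_e)$ satisfy $|r_e|\le y_e^2/2$, so
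\begin{align}\label{eq.budget}
\sum_ew_e|r_e|\le q(\theta)/2 .
\end{align}
Thus a bound on $q$ allows a weak line to be far from linear, but limits the total weight of lines that are so at the same time.

\section{Enlarged Family of Lyapunov Functions for Stability Assessment}\label{sec.family}

We first measure what the polytope costs. Take a line with $T_{ee}=R_{\max}$ and a vector $\theta$ attaining the second bound in \eqref{eq.cs}. Scale it so that $y_e$ equals the nearer of the two limits $\pm\pi-2\delta_e^*$. Then $q(\theta)\le\pi^2/R_{\max}$, and the segment from $0$ to $\theta$ meets $\partial\mathcal P$ at a point $\theta_0$. Therefore
\begin{align}\label{eq.polytope}
U\le\frac{\pi^2}{2R_{\max}}\quad\text{on the segment from $0$ to $\theta_0\in\partial\mathcal P$.}
\end{align}
No certificate confined to $\mathcal P$ covers $\mathcal N(h)$ above this level.

To go further, choose open intervals $I_e\ni0$ and a number $\bar q\in(0,\infty]$, with all $I_e$ bounded if $\bar q=\infty$. They define the domain
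\begin{align*}
\mathcal D=\{x:\ y_e\in I_e\ \text{for all }e,\ \ q(\theta)<\bar q\}.
\end{align*}
Choose also $\alpha_e$ with $F_e(s)/s>\alpha_e$ for all nonzero $s\in I_e$. The value $\alpha_e=-1$ is admissible even for $I_e=\mathbb R$.

A \emph{multiplier} is a quadratic form in $\theta$ and $f\in\mathbb R^{\mathcal E}$,
\begin{align}\label{eq.mult}
\Psi(\theta,f)={}&\sum_eH_e(f_e-\alpha_ey_e)(y_e-f_e)\nonumber\\
&+\frac{z\bar q}{4}\,q(\theta)-r^TWZWr ,
\end{align}
where $r_e=y_e\cos\delta_e^*-f_e$, all $H_e$ are positive, and $Z$ is a symmetric matrix with $|Z_{ee'}|\le z$. The second line is omitted if $\bar q=\infty$. For $x\in\mathcal D$ and $f=F(y)$, each term of the first line is positive unless $y_e=0$. The second line is then nonnegative, because \eqref{eq.budget} gives $r^TWZWr\le zq^2/4$.

The enlarged family consists of the functions
\begin{align}\label{eq.V}
V(x)=\tfrac12x^TQx+\sum_eK_eu_e(y_e),
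\end{align}
with $Q$ symmetric and $K$ diagonal, such that for some multiplier and all $x,f$
\begin{align}\label{eq.lmi1}
x^TQ(Ax-Bf)+f^TKE\omega+\Psi(\theta,f)\le0 .
\end{align}
This is an LMI in $(Q,K,H,Z,z)$.

The flow-out boundary $\partial\mathcal D^{out}$ consists of the points of $\partial\mathcal D$ at which some active constraint has nonnegative outward derivative along \eqref{eq.swing}. We set
\begin{align}\label{eq.vmin}
V_{\min}=\inf_{\partial\mathcal D^{out}}V,\qquad
\mathcal R=\{x\in\mathcal D:V(x)<V_{\min}\}.
\end{align}
To bound $V_{\min}$ we use a second LMI, with another multiplier $\Psi'$ and a number $\nu\ge0$. It requires that for all $x,f$
\begin{align}\label{eq.lmi2}
x^TQx+y^TKf-\Psi'(\theta,f)\ge2\nu\,q(\theta).
\end{align}

\begin{theorem}\label{thm.family}
Let $V$ satisfy \eqref{eq.lmi1}.

(a) In $\mathcal D$ we have $\dot V\le0$, strictly if $y\ne0$. The set $\mathcal R$ is forward invariant and lies in the region of attraction.

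(b) If $\mathcal D=\{q<\bar q\}$ and \eqref{eq.lmi2} holds, then $V_{\min}\ge\nu\bar q$.
\end{theorem}

The proof is in Appendix~\ref{app.family}. For $\bar q=\infty$, $I_e=(-\pi-2\delta_e^*,\pi-2\delta_e^*)$ and $\alpha_e=0$, the domain is $\mathcal P$ and \eqref{eq.lmi1} is the LMI of \cite{VT}. The function \eqref{eq.V} is theirs up to an additive constant. So every set certified by the main theorem of \cite{VT} is certified here.

As in \cite{VT}, there are three ways to obtain a threshold. The first is the nonconvex minimization \eqref{eq.vmin}. The second is the convex bound $\nu\bar q$. By \eqref{eq.cs} it applies whenever $I_e$ contains all $s$ with $s^2<\bar qT_{ee}$, so lines of small resistance can keep a narrow sector.

The third construction depends only on the weights and on $\gamma$. With $\rho=c^2/32$, define
\begin{align}
\tau&=\min\{z:\ T\preceq\rho W^{-1}+Z,\ |Z_{ee'}|\le z\},\label{eq.tau}\\
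\Uc&=\frac{c^3}{8\tau}.\label{eq.ucert}
\end{align}
We have $\tau>0$ because a nonzero projector has norm $1>\rho$. The choice $Z=T$ shows that $\tau\le R_{\max}$. In effect, $\tau$ replaces $R_{\max}$ in \eqref{eq.polytope}, and the term $\rho W^{-1}$ absorbs the large resistances across weak lines. The central result of the paper, proved in Appendices~\ref{app.closed} and \ref{app.log}, is the following.

\begin{theorem}\label{thm.main}
Consider any network satisfying the assumptions of Section~\ref{sec.model}.

(a) Every state in $\mathcal N(\Uc)$ is certified by a member of the family with the threshold $\nu\bar q$. In particular, $\mathcal N(\Uc)$ lies in the region of attraction and $\Uc\le U^*$.

(b) With $\kappa=4096\pi^3(bc)^{-2}\log^2n$,
\begin{align}\label{eq.guarantee}
\Uc\ \ge\ \frac{b^2c^3}{6144\pi^4}\cdot\frac{U^*_\kappa}{\log n}.
\end{align}
Moreover, $\Uc\ge c^3U^*/(16\pi n)$.
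\end{theorem}

\section{Direct Method for Contingency Screening}\label{sec.screen}

Screening starts with \eqref{eq.tau}. This is a strictly feasible SDP of size $|\mathcal E|$. For fixed $\gamma$ it can be solved to any fixed relative accuracy in polynomial time, and every feasible $z$ gives a valid certificate in place of $\tau$. By Appendix~\ref{app.closed}, a fault-cleared state $x_0$ is stable if its angles satisfy $q(\theta)<c^2/(2\tau)$ and $V_0(x_0)<\Uc$. The same $\tau$ serves all inertias, all dampings and all operating points with line angles at most $\gamma$.

If this test fails, the function can be adapted to $x_0$. Fix a domain $\{q<\bar q\}$ containing $x_0$, together with the sectors. The inequality $V(x_0)<\nu\bar q$ is linear in $(Q,K,\nu)$. With \eqref{eq.lmi1} and \eqref{eq.lmi2} it forms a single SDP that chooses the function and its threshold together. No iteration between the two is needed.

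One would prefer to have $U^*$ in place of $U^*_\kappa$ in \eqref{eq.guarantee}. The next result, proved in Appendix~\ref{app.hard}, rules this out for every efficient method unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm.hard}
There is a constant $\kappa_0>1$ with the following property. Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a number in $[\,n^{-1+\varepsilon}U^*_{\kappa_0},\,U^*]$ for every network with rational weights and $\delta^*=0$. In particular, $U^*$ is NP-hard to approximate within a factor $n^{1-\varepsilon}$.
\end{theorem}

So, unless $\mathrm P=\mathrm{NP}$, the exponent of $n$ in the last bound of Theorem~\ref{thm.main} is optimal among polynomial-time certificates.

\section{Results for Test Systems}\label{sec.examples}

The following results are analytical. The two propositions are proved in Appendix~\ref{app.examples}.

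\subsection{Two machine system}
Take one line with the data $w=0.8$ and $\delta^*=\gamma=\pi/6$ used in \cite{VT}. Then $\tau=(1-\rho)/w$ and $\Uc\approx0.067$, whereas $U^*=wb\approx0.548$. The closed formula loses a factor of about $8$. On a system this small one should use \eqref{eq.vmin}, which includes the estimates of \cite{VT}.

\subsection{Ring with one weak line}
Take a ring of $n\ge3$ machines with $\delta^*=0$ and $\gamma=0$. One line has weight $1/(32n)$ and the others have weight $1$.

\begin{proposition}\label{prop.ring}
For this ring $\Uc\ge1/8$, while $\mathcal N(h)\subset\mathcal P$ forces $h\le\pi^2/n$.

Suppose also that $M=I$ and $D=dI$, with $d>0$ small enough depending on $n$. On the invariant subspace $\one^T\theta=\one^T\omega=0$, every state certified by any member of the family of \cite{VT} satisfies $q(\theta)+|\omega|^2\le\pi^4/n$. The enlarged family certifies every state with $q(\theta)+|\omega|^2<1/4$.
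\end{proposition}

In this lightly damped case, the new region contains the union of all the original regions dilated by a factor of order $\sqrt n$ in every direction of the subspace.

\subsection{Two hubs joined by parallel corridors}
The ring could also be treated by widening the sector of its weak line. The next system shows that the matrix $Z$ is needed in general. Join two hubs by $N=32(\ell+1)$ disjoint paths. Each path has $\ell\ge1$ lines of weight $1$ and one line of weight $1/N$, so $n=N\ell+2$. Again $\delta^*=0$ and $\gamma=0$.

\begin{proposition}\label{prop.hubs}
For this network $\Uc\ge1/8$. If \eqref{eq.lmi1} is feasible with $Z=0$, for any choice of domain and sectors, then $\mathcal N(h)\subset\mathcal D$ forces $h\le\pi^2/(\ell+1)=O(n^{-1/2})$.
\end{proposition}

\section{Discussion of the Results}\label{sec.discussion}

A polytope certificate stops when one line can reach a large angle. A certificate built from separate sectors must allow all lines to take their worst values together. The multiplier \eqref{eq.mult} accounts for the energy that this would cost. Theorem~\ref{thm.main} shows that, up to logarithmic factors in the level and in the weights, this information suffices on every network.

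The result has limits. The constants in \eqref{eq.guarantee} were not optimized and make it an asymptotic statement, although they do not enter the certificate \eqref{eq.ucert}. The benchmark $U^*_\kappa$ can be far below $U^*$. The guarantee concerns energy sublevel sets, and makes no comparison with the controlling UEP of a particular fault. We have not run numerical benchmarks. Finally, a large angle across a physical line can trigger protection that \eqref{eq.swing} does not model. Theorem~\ref{thm.family}(a) allows one to keep bounded intervals $I_e$ on such lines and to release the others.

\section{Path Forward}\label{sec.forward}

Theorems~\ref{thm.main} and \ref{thm.hard} leave a gap between a constant and $O(\log^2n)$ for the allowance $\kappa$. One logarithm in our proof comes from a sum over angle scales and the other from an entropy bound. We do not know whether both are needed.

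The guarantee is attained by members of the family close to the energy function. It would be useful to quantify how much more the other members certify under strong damping. Networks with losses are another open case, since the construction of equilibria in Appendix~\ref{app.log} needs a potential.

\section{Appendix}

\subsection{Proof of decay and convergence in the domain $\mathcal D$}\label{app.family}

Setting $f=F(y)$ in \eqref{eq.lmi1} gives $\dot V\le-\Psi(\theta,F(y))$. The decay follows from the signs noted after \eqref{eq.mult}.

Let $x(0)\in\mathcal R$. If the trajectory reached $\partial\mathcal D$, its first point there would belong to $\partial\mathcal D^{out}$ and have $V\le V(x(0))<V_{\min}$. This is impossible, so $\mathcal R$ is invariant.

Along the trajectory $y$ is bounded by the definition of $\mathcal D$. The velocity $\omega$ is bounded because $F$ is bounded and $D\succ0$. The conservation law of Section~\ref{sec.model} then bounds $\theta$. So the limit set $\Omega\subset\overline{\mathcal D}$ is nonempty, compact and invariant, and on it $V$ equals a constant smaller than $V_{\min}$.

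It follows that $\Psi(\theta,F(y))=0$ on $\Omega$. Hence each $y_e$ is either $0$ or an endpoint of $I_e$. By continuity $y$ is constant along trajectories in $\Omega$, so $E\omega=0$ there. A point of $\Omega\cap\partial\mathcal D$ would therefore lie in $\partial\mathcal D^{out}$, contradicting $V<V_{\min}$. Thus $y=0$ and $M\dot\omega=-D\omega$ on $\Omega$. The only solution bounded for all real times is $\omega=0$. This proves (a).

For (b), let $x\in\overline{\mathcal D}$ and $0<s<1$. Apply \eqref{eq.lmi2} at $sx\in\mathcal D$ with $f=F(sy)$. This gives $s\frac{d}{ds}V(sx)\ge2\nu s^2q(\theta)$. Integration yields $V(x)\ge\nu q(\theta)$, and $q=\bar q$ on $\partial\mathcal D$. \hfill$\blacksquare$

\subsection{Proof of the closed-form certificate}\label{app.closed}

Let $Z$ attain \eqref{eq.tau}. Take $I_e=\mathbb R$, $\alpha_e=-1$ and $\bar q=c^2/(2\tau)$. Let $\Psi_0$ be the multiplier with data $(2\rho W/c,\,Z/c,\,\tau/c)$ in place of $(H,Z,z)$. For arbitrary $\theta$ and $f$, \eqref{eq.cs} and \eqref{eq.tau} give
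\begin{align*}
y^TWf&\ge cq-y^TWr\ge\tfrac{3c}{4}q-\tfrac1c\,r^TWTWr\\
&\ge\tfrac{3c}4q-\tfrac\rho c\,r^TWr-\tfrac1c\,r^TWZWr .
\end{align*}
Since $r_e^2\le4y_e^2-2(y_e^2-f_e^2)$, we obtain
\begin{align}\label{eq.key}
y^TWf-\Psi_0\ge\Big(\frac{3c}4-\frac{4\rho}c-\frac{\tau\bar q}{4c}\Big)q=\frac c2\,q .
\end{align}

We now add the classical cross term to the energy. For $0<\lambda\le\min_kd_k/m_k$ let
\begin{align*}
V_\lambda=V_0+\lambda\big(\tfrac12\theta^TD\theta+\theta^TM\omega\big).
\end{align*}
This function has the form \eqref{eq.V} with $K=W$. Its matrix $Q$ is positive semidefinite, since the Schur complement is $\lambda D-\lambda^2M\succeq0$. The first two terms of \eqref{eq.lmi1} add up to
\begin{align*}
-\omega^T(D-\lambda M)\omega-\lambda\,y^TWf .
\end{align*}
By \eqref{eq.key}, inequality \eqref{eq.lmi1} holds with $\Psi=\lambda\Psi_0$, and \eqref{eq.lmi2} holds with $\Psi'=\Psi_0$ and $\nu=c/4$. The threshold is $\nu\bar q=\Uc$.

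A state with $q<\bar q$ and $V_0<\Uc$ has $V_\lambda<\Uc$ for small $\lambda$, so it is certified. Letting $\lambda\to0$ in $V_\lambda\ge\nu q$ shows that $V_0\ge\Uc$ where $q=\bar q$. Hence the connected set $\mathcal N(\Uc)$ lies in $\{q<\bar q\}$. This proves Theorem~\ref{thm.main}(a). \hfill$\blacksquare$

\subsection{Proof of the logarithmic guarantee}\label{app.log}

Write $w(S)=\sum_{e\in S}w_e$, and let $\wc$ be the weight of a minimum cut.

The zeros of $F_e$ divide the real line into open arcs. Call an arc \emph{restoring} if $sF_e(s)>0$ on it, and \emph{repelling} otherwise. In each direction from $0$ the arcs alternate, starting with a restoring one. The first repelling arcs end at $\pm2\pi$.

The integral of $|F_e|$ over an arc is $2\cos\delta-(\pi-2\delta)\sin\delta$ with $\delta=\pm\delta_e^*$. This expression decreases from $2\pi$ to $0$ on $[-\pi/2,\pi/2]$, so each such integral lies in $[b,2\pi]$.

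Let $a_e(s)\geq 0$ be the integral of $|F_e|$ over the restoring part of the segment between $0$ and $s$. Then $a_e(s)\le s^2/2$, $u_e\le a_e(s)$ on that segment, and $a_e(s)\to\infty$ as $|s|\to\infty$. Each repelling arc follows a complete restoring arc. So the integral of $|F_e|$ over the repelling part of the segment is at most $(2\pi/b)\,a_e(s)$.

We need two elementary bounds:
\begin{align}\label{eq.cut}
U^*\le2\pi\wc,\qquad R_{\max}\le n/\wc .
\end{align}
For the first, rotate one side of a minimum cut through $2\pi$. For the second, sort the entries of $\theta$ and let $\Delta_1,\dots,\Delta_{n-1}$ be the successive gaps. Each gap is spanned by lines of total weight at least $\wc$. Hence $q\ge\wc\sum_i\Delta_i^2\ge\wc\,y_e^2/n$ for every $e$.

Together with $\tau\le R_{\max}$, \eqref{eq.cut} gives $\Uc\ge c^3U^*/(16\pi n)$. It remains to prove \eqref{eq.guarantee}. The first lemma turns a configuration with many large angles into an equilibrium of a strengthened network.

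\begin{lemma}\label{lem.slip}
Let $q=q(\theta)>0$ and $S=\{e:|y_e|\ge2\pi\}$. If $w(S)\ge4\pi q/(b^2\kappa)$, then $U^*_\kappa\le24\pi^2q/b^2$.
\end{lemma}

\begin{IEEEproof}
Put $g_0=4\pi/b$ and $g_1=g_0q/(b\,w(S))$. The hypothesis and the bound $q\ge4\pi^2w(S)$ give $1\le g_0\le g_1\le\kappa$.

Define a gain $g_e(s)$ as follows. It equals $g_0$ on the restoring arcs and at the zeros of $F_e$. It equals $g_1$ on the two first repelling arcs if $e\in S$. It equals $1$ on all other repelling arcs. The product $g_eF_e$ is continuous, so
\begin{align*}
J(\theta')=\sum_ew_e\,j_e\big((E\theta')_e\big),\qquad j_e(s)=\int_0^sg_eF_e ,
\end{align*}
is continuously differentiable. The estimates on arcs give, for every $s$,
\begin{align}\label{eq.jlow}
j_e(s)\ge\tfrac12g_0\,a_e(s)-2\pi g_1\one_{e\in S}.
\end{align}
Thus $J$ is coercive as a function of $E\theta'$ and has a global minimizer $\hat\theta$. Put $\hat y=E\hat\theta$.

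At the given $\theta$, each line of $S$ has crossed a whole first repelling arc. Therefore
\begin{align*}
J(\hat\theta)\le J(\theta)\le\tfrac12g_0q-bg_1w(S)<0 ,
\end{align*}
and so $\hat y\ne0$. Now freeze the gains by setting $w'_e=g_e(\hat y_e)w_e\in[w_e,\kappa w_e]$. The equation $\nabla J(\hat\theta)=0$ says that $\hat\theta$ is a critical point of the potential $U'$ with weights $w'$.

On the segment from $0$ to $\hat\theta$ we have $U'\le\sum_ew'_ea_e(\hat y_e)$. By \eqref{eq.jlow} and $J(\hat\theta)<0$, the lines with gain at most $g_0$ contribute at most $4\pi g_1w(S)$ to this sum. Any other line belongs to $S$ and has $\hat y_e$ in a first repelling arc, so $a_e(\hat y_e)\le2\pi$. These lines contribute at most $2\pi g_1w(S)$. Hence $U^*_\kappa\le6\pi g_1w(S)=24\pi^2q/b^2$.
\end{IEEEproof}

We may assume $U^*_\kappa>0$. Put
\begin{align*}
\sigma=\frac{b^2U^*_\kappa}{96\pi^4},\qquad\eta=\frac{16\pi^3}{b^2\kappa}.
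\end{align*}

\begin{lemma}\label{lem.split}
For every $\theta$, with $q=q(\theta)$,
\begin{align*}
\sum_{e:\ y_e^2>q/\sigma}w_ey_e^2\le\eta\,q\log n .
\end{align*}
\end{lemma}

\begin{IEEEproof}
Assume $q>0$. Let $s_1=q/\sigma$ and $G(s)=w(\{e:y_e^2>s\})$. For $s>s_1$, the vector $\theta'=2\pi\theta/\sqrt s$ satisfies $24\pi^2q(\theta')/b^2<U^*_\kappa$. So the hypothesis of Lemma~\ref{lem.slip} fails for $\theta'$, which gives $G(s)\le\eta q/s$. By right continuity this also holds at $s=s_1$.

By \eqref{eq.cut} and $b\le2$ we have $\sigma\le\wc/3$. Hence $y_e^2\le nq/\wc\le ns_1/3$ for all $e$. If $n\le3$, the sum in the lemma is empty. Otherwise it equals
\begin{align*}
s_1G(s_1)+\int_{s_1}^{ns_1/3}G(s)\,ds\le\eta q\Big(1+\log\frac n3\Big),
\end{align*}
which is at most $\eta q\log n$.
\end{IEEEproof}

Lemma~\ref{lem.split} concerns one vector at a time. The next lemma turns it into a matrix inequality. The heat kernel with an adapted measure and the entropy bound follow \cite{GNS}. The additional step is to apply Lemma~\ref{lem.split} to the square root of the kernel.

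\begin{lemma}\label{lem.lift}
There is a symmetric matrix $Z$ with
\begin{align*}
T\preceq(8\eta\log^2n)\,W^{-1}+Z,\qquad|Z_{ee'}|\le\frac{8\log n}\sigma .
\end{align*}
\end{lemma}

\begin{IEEEproof}
The matrices $Z-Y$, with $Z$ bounded as stated and $Y\succeq0$, form a closed convex set. By the separation theorem it suffices to prove, for every $X\succeq0$,
\begin{align}\label{eq.dual}
\operatorname{tr}(TX)\le8\log n\,\big(\eta\chi_1\log n+\chi_2/\sigma\big),
\end{align}
where $\chi_1=\sum_eX_{ee}/w_e$ and $\chi_2=\sum_{e,e'}|X_{ee'}|$. By continuity we may assume $X\succ0$. Define
\begin{align*}
\varpi_e=\frac{X_{ee}}{w_e\chi_1}+\frac{\sum_{e'}|X_{ee'}|}{\chi_2},\qquad
\mu_k=\frac14\sum_{e\ni k}\varpi_e .
\end{align*}
Then $\mu$ is a strictly positive probability vector on the nodes.

\emph{Heat kernel.} Let $\mathcal L=\operatorname{diag}(\mu)^{-1}E^TWE$. For a node $v$, let $p^v_t=\exp(-t\mathcal L)\one_v/\mu_v$, where $\one_v$ is the indicator of $v$. This vector is positive for $t>0$, and $\sum_k\mu_kp^v_t(k)=1$.

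Take $\mu$-orthonormal eigenvectors $\psi_i$ of $\mathcal L$, with eigenvalues $\lambda_i$. Then $p_t^v=\sum_i\exp(-\lambda_it)\psi_i(v)\psi_i$. The vectors $W^{1/2}E\psi_i/\sqrt{\lambda_i}$ with $\lambda_i>0$ form an orthonormal basis of the range of $W^{1/2}E$. Consequently
\begin{align}\label{eq.heat}
T&=\sum_{\lambda_i>0}\frac{(E\psi_i)(E\psi_i)^T}{\lambda_i}\nonumber\\
&=2\int_0^\infty\sum_v\mu_v\,(Ep_t^v)(Ep_t^v)^T\,dt .
\end{align}

\emph{Entropy.} For $p=p^v_t$, the quantity $\sum_k\mu_kp(k)\log p(k)$ is nonnegative and equals $\log(1/\mu_v)$ at $t=0$. Its derivative is $-(Ep)^TWE\log p$. This is at most $-4q(\sqrt p)$, by the inequality $(s-s')\log(s/s')\ge4(\sqrt s-\sqrt{s'})^2$. Integrating and averaging over $v$ gives
\begin{align}\label{eq.entropy}
\int_0^\infty\sum_v\mu_v\,q\big(\sqrt{p_t^v}\big)\,dt
\le\frac14\sum_v\mu_v\log\frac1{\mu_v}\le\frac{\log n}4 .
\end{align}

\emph{Splitting.} Fix $p=p_t^v$, and put $y=E\sqrt p$ and $q=q(\sqrt p)$. For $e=\{k,j\}$ let $s_e=\sqrt{p(k)}+\sqrt{p(j)}$. Then $(Ep)_e=y_es_e$, and
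\begin{align*}
\sum_e\varpi_es_e^2\le8\sum_k\mu_kp(k)=8 .
\end{align*}
Let $S=\{e:y_e^2>q/\sigma\}$. Write $Ep=f'+f''$, with $f'$ supported on $S$ and $f''$ on its complement. Using $|X_{ee'}|\le\sqrt{X_{ee}X_{e'e'}}$, the Cauchy--Schwarz inequality and Lemma~\ref{lem.split}, we get
\begin{align*}
f'^TXf'\le\sum_{e\in S}w_ey_e^2\cdot\sum_e\frac{X_{ee}s_e^2}{w_e}\le8\chi_1\eta\,q\log n .
\end{align*}
Using $2s_es_{e'}\le s_e^2+s_{e'}^2$, we get
\begin{align*}
f''^TXf''\le\frac q\sigma\sum_{e,e'}|X_{ee'}|s_es_{e'}\le\frac{8\chi_2\,q}\sigma .
\end{align*}
Since $X\succeq0$, it follows that
\begin{align*}
(Ep)^TX(Ep)&\le2f'^TXf'+2f''^TXf''\\
&\le16\,q(\sqrt p)\big(\eta\chi_1\log n+\chi_2/\sigma\big).
\end{align*}
Combining this with \eqref{eq.heat} and \eqref{eq.entropy} proves \eqref{eq.dual}.
\end{IEEEproof}

For the value of $\kappa$ in Theorem~\ref{thm.main} we have $8\eta\log^2n=c^2/32=\rho$. Lemma~\ref{lem.lift} therefore gives $\tau\le768\pi^4\log n/(b^2U^*_\kappa)$, which is \eqref{eq.guarantee}. \hfill$\blacksquare$

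\subsection{Proof of the hardness of approximating $U^*$}\label{app.hard}

It is NP-complete to decide whether a graph of maximum degree at most $4$ is $3$-colorable \cite{GJS}. Let $\Gamma$ be such a graph with $N\ge2$ vertices. We may assume that it is connected.

Let $s_0\approx4.493$ be the minimizer of $\sin s/s$ on $s>0$, and let $a_0=-\sin s_0/s_0\approx0.217$. The odd function $\varphi(s)=a_0s+\sin s$ is nonnegative for $s\ge0$ and vanishes only at $0$ and $\pm s_0$. Also $\sin2s_0>0$.

\emph{The network.} A \emph{spring of stiffness $a$} is a path of $\ell$ lines, each of weight $a\ell$. The network has a reference node, whose angle we fix at $0$. It has a \emph{core node} $i=(v,k)$ for each vertex $v$ of $\Gamma$ and each color $k\in\{1,2,3\}$. With a small constant $\xi>0$, we join $i=(v,k)$:
\begin{itemize}
\item to the reference node, by a line of weight $1$ and by a spring of stiffness $a_0+\xi\beta_i$, where $\beta_i=19/2-\deg v$;
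\item to each \emph{partner} $(v',k')$, where $v'$ is adjacent to $v$ and $k'\ne k$, by a spring of stiffness $\xi$;
\item to each \emph{rival} $(v,k')$, where $k'\ne k$, by a line of weight $5\xi/a_0$.
\end{itemize}
If the springs were exactly linear, the power leaving $i$ would be $G_i=\varphi(\theta_i)+\xi\Phi_i(\theta)$, where
\begin{align*}
\Phi_i=\beta_i\theta_i+\!\sum_{\text{partners }j}\!(\theta_i-\theta_j)+\frac5{a_0}\sum_{\text{rivals }j}\!\sin(\theta_i-\theta_j).
\end{align*}
Suppose that all core angles lie in $\{0,\pm s_0\}$ and that $\theta_i=s_0$. If $i$ has $N_i$ nonzero partners and $X_i$ nonzero rivals, then
\begin{align}\label{eq.score}
\Phi_i/s_0&\ge\beta_i+(2\deg v-N_i)-5(2-X_i)\nonumber\\
&=\deg v-N_i+5X_i-\tfrac12 ,
\end{align}
with equality if no angle is $-s_0$.

\emph{The constants.} Degrees are bounded, so the following choices do not depend on $\Gamma$. Let $\bar\Phi$ bound all $|\Phi_i|$ for core angles in $[-6,6]$. Choose $\iota\in(0,1)$ so that changing each core angle by at most $\iota$ changes each $\Phi_i$ by at most $1$. Next choose $\xi\le a_0/100$ so that
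\begin{align}\label{eq.far}
|\varphi(s)|>\xi(\bar\Phi+1)
\end{align}
for all $s\in[-6,6]$ at distance at least $\iota$ from $\{0,\pm s_0\}$. Finally, let $\zeta\in(0,1)$ be sufficiently small compared with $\xi$.

Round the finitely many stiffnesses and core line weights to rational numbers. Do this accurately enough, and take $\kappa_0>1$ close enough to $1$, that all weights allowed in $U^*_{\kappa_0}$ are within a factor $1\pm\zeta$ of the values listed above.

\emph{If $\Gamma$ is $3$-colorable, then $U^*=O(N)$.} Interpolate the angles linearly along each spring. The interior nodes of the springs are then balanced, and $U$ becomes a function $\tilde U$ of the core angles. A spring with total angle $s$ carries the power $a\ell\sin(s/\ell)$. So, for large $\ell$, we have $|\partial_i\tilde U-G_i|<\xi$ whenever the core angles lie in $[-6,6]$.

Fix a proper coloring. Minimize $\tilde U$ over the box in which $\theta_i\in[s_0,s_0+\iota]$ for the nodes selected by the coloring and $\theta_i\in[-\iota,\iota]$ for the others. On a face $\theta_i=s_0$, the equality case of \eqref{eq.score} gives $\Phi_i\le1-s_0/2<-1$, so $\partial_i\tilde U<0$. On every other face, \eqref{eq.far} shows that $\partial_i\tilde U$ has the sign of $\varphi(\theta_i)$.

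The minimizer is therefore interior, and it is a critical point of $U$ with $y\neq0$. On the segment joining it to $0$ we have $U\le q/2=O(N)$.

\emph{If $\Gamma$ is not $3$-colorable, then $U^*_{\kappa_0}\ge c_1\ell$,} where $c_1=(1-\zeta)\xi(1-\cos\zeta)$. Take any allowed weights $w'$. Consider an equilibrium joined to $0$ by a path on which the potential stays below $c_1\ell$. All terms of the potential are nonnegative, so every line in a spring keeps $|y_e|<\zeta$ along the path.

At the equilibrium all lines of a spring carry the same power. This power is therefore $(1+O(\zeta))\,as$, where $s$ is the total angle of the spring. At a core node with the largest $|\theta_i|$, all spring flows leaving the node have the sign of $\theta_i$ or vanish. They are balanced by lines of total weight at most $1.1(1+\zeta)$. Hence $|\theta_i|\le1.1/a_0+O(\zeta)\le6$. It follows that $|G_i|=O(\zeta)<\xi$ at every core node.

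By \eqref{eq.far}, each core angle is within $\iota$ of some $\tilde\theta_i\in\{0,\pm s_0\}$. If $\tilde\theta_i=s_0$, then $\varphi(\theta_i)\ge0$ gives $\Phi_i(\theta)<1$, and so $\Phi_i(\tilde\theta)<2<s_0/2$. By \eqref{eq.score} and integrality, $N_i\ge\deg v+5X_i$. Since $N_i\le2\deg v\le\deg v+4$, we obtain $X_i=0$ and $N_i\ge\deg v$. By symmetry the same holds if $\tilde\theta_i=-s_0$.

Thus each vertex of $\Gamma$ has at most one nonzero color. If it has one, then each of its neighbors has a different one. As $\Gamma$ is connected, $\tilde\theta\ne0$ would give a proper coloring. So $\tilde\theta=0$, and all line angles have $|y_e|<\pi$. At an equilibrium $\sum_ew'_ey_e\sin y_e=0$, which now forces $y=0$. This proves the claim.

Finally, $n=O(N\ell)$. Take $\ell=N^{\lceil3/\varepsilon\rceil}$. A number in $[n^{-1+\varepsilon}U^*_{\kappa_0},U^*]$ is $O(N)$ in the first case and $\Omega(\ell^\varepsilon/N)=\Omega(N^2)$ in the second. For large $N$ it decides $3$-colorability. \hfill$\blacksquare$

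\subsection{Proof of the results for the test systems}\label{app.examples}

In both networks we compute $W^{1/2}TW^{1/2}$ as the identity minus the projector onto $W^{-1/2}\ker E^T$.

\emph{The ring.} Orient the lines around the cycle. Then
\begin{align*}
T_{ee'}=\frac{\one_{e=e'}}{w_e}-\frac1{w_ew_{e'}(33n-1)} .
\end{align*}
The weak line has $T_{ee}=32n(n-1)/(33n-1)\ge n/2$ and $w_eT_{ee}\le1/32=\rho$. All other entries have modulus at most $1$. Taking for $Z$ the matrix $T$ with this one entry set to zero gives $\tau\le1$.

So $\Uc\ge1/8$, and Appendix~\ref{app.closed} certifies all states with $q<1/2$ and $V_0<1/8$. For $M=I$ these include all states with $q+|\omega|^2<1/4$. The bound $h\le\pi^2/n$ follows from \eqref{eq.polytope}.

Now take a member of the family of \cite{VT}, with $M=I$ and $D=dI$. Restrict \eqref{eq.lmi1} to $\theta,\omega\in\one^\perp$. The vector $Ax-Bf$ lies in the same subspace, so only the compressions $Q_{11},Q_{12},Q_{22}$ of the blocks of $Q$ to $\one^\perp$ enter. The left side of \eqref{eq.lmi1} is affine in $\theta$, so the coefficient of $\theta$ vanishes:
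\begin{align*}
Q_{11}=d\,Q_{12},\qquad Q_{12}E^TW=E^TH .
\end{align*}
Thus $Q_{12}$ is symmetric, and every column of $E^T$ is one of its eigenvectors. Columns of adjacent lines are not orthogonal, so their eigenvalues agree. By connectivity, $Q_{12}=\lambda I$ and $H=\lambda W$ for some $\lambda>0$. The rest of \eqref{eq.lmi1} reads
\begin{align*}
&\omega^T(E^TK-Q_{22}E^TW)f\\
&\qquad\le\omega^T(d\,Q_{22}-\lambda I)\omega+\lambda f^TWf .
\end{align*}
Taking $f=0$ gives $d\,Q_{22}\succeq\lambda I$. Scale $V$ so that $\|Q_{22}\|=1$. Then $\lambda\le d$, and $E^TK-Q_{22}E^TW=O(d)$ uniformly over the family.

Every limit point as $d\to0$ therefore satisfies $Q_{22}E^TW=E^TK$. The same eigenvector argument gives $Q_{22}=I$ and $K=W$ in the limit. So the coefficients of $V$ on the subspace tend to those of $V_0$, uniformly over the family.

On $\overline{\mathcal P}$ we have $q+|\omega|^2\le\frac{\pi^2}2V_0$. Hence $V=(1+o(1))V_0$ uniformly on the part of $\overline{\mathcal P}$ in the subspace. Shift the point $\theta_0$ of \eqref{eq.polytope} into $\one^\perp$. Then $(\theta_0,0)$ lies on the flow-out boundary, so $V_{\min}\le(1+o(1))\pi^2/n$. For small $d$, a certified state in the subspace thus has $V_0\le2\pi^2/n$, and hence $q+|\omega|^2\le\pi^4/n$. This proves Proposition~\ref{prop.ring}.

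\emph{The corridors.} Orient all paths from one hub to the other. Let $\chi_{ee'}$ be $1$ if $e$ and $e'$ lie on the same path, and $0$ otherwise. Then
\begin{align*}
T_{ee'}=\frac{\one_{e=e'}}{w_e}-\frac{\chi_{ee'}-1/N}{w_ew_{e'}(N+\ell)} .
\end{align*}
Each weak line has $T_{ee}=N(\ell+1)/(N+\ell)\ge(\ell+1)/2$ and $w_eT_{ee}\le1/32$. All other entries have modulus at most $1$. As before, $\tau\le1$ and $\Uc\ge1/8$.

Suppose that $\mathcal N(h)\subset\mathcal D$ with $h>\pi^2/(\ell+1)$. For a weak line $e$, take the vector attaining the second bound in \eqref{eq.cs} with $y_e=\pi$. On the segment joining it to $0$ we have $U\le\pi^2/(2T_{ee})<h$. Hence $\pi\in I_e$, and $\alpha_e<F_e(\pi)/\pi=0$.

The weak lines form a cut. Evaluate \eqref{eq.lmi1} with $Z=0$ at $\omega=0$, $f=0$ and $\theta$ the indicator of one side of this cut. The left side is at least $-\sum_{e\text{ weak}}H_e\alpha_e>0$, a contradiction. This proves Proposition~\ref{prop.hubs}. \hfill$\blacksquare$

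\end{document}
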